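# Pooling without Classification: Optimal Estimation of Individual Regression Functions in Heterogeneous Panels

Claude

*Autonomous unpublished manuscript*

We study a nonparametric panel model with $n$ individuals, $T$ periods, $p$ regressors and two-way fixed effects. No group structure is imposed. We construct one estimator whose squared $L_2$-risk, for every individual and every $N$, is at most a constant times
$$\Delta+(NT)^{-2s/(2s+p)}+\log(en/N)/T,$$
where $\Delta$ is the squared distance from the individual's curve to the $N$-th nearest curve in the panel. The bound can be capped at the single-series rate and is then minimax optimal for $N\le n/2$. We assume Hölder smoothness $s>p/2$, independent periods, and cross-sectionally independent errors with bounded variances. The regressors have densities bounded above and below and may be strongly, but not perfectly, dependent across individuals. Geometric $\beta$-mixing costs a logarithmic factor. The main tool is a theorem by which one estimator comes close to all true members of a finite family of convex hypotheses, whatever their dimensions. In a Gaussian trend model with $n/N\to\infty$, we also find the exact constant of the logarithmic term when that term dominates and is negligible against the single-series rate. The estimator does not run in polynomial time. Under the bipartite planted clique conjecture, no estimator attaining the bound does.

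**Key words:** Aggregation; fixed effects; latent groups; minimax risk; nonparametric regression; panel data.
**AMS 2020 subject classifications:** 62G08; 62C20; 62H30.

## 1 Introduction

Most work on heterogeneous panels obtains the benefits of pooling in two steps. The individuals are sorted into classes, and the data are then averaged within each class; see Bonhomme and Manresa (2015) and Su et al. (2016) for parametric models, and Vogt and Linton (2015, 2020) for nonparametric ones. The theory requires that classes exist and lie far enough apart to be found. The motivation in Vogt and Linton (2015) is more modest: in a large panel, many individuals can be expected to have similar curves. This paper determines how much an individual can gain from such similarity alone.

We observe $\{(Y_{it},X_{it}):1\le i\le n,\ 1\le t\le T\}$ with $n\ge2$, $X_{it}\in[0,1]^p$ and
$$Y_{it}=m_i(X_{it})+\alpha_i+\gamma_t+\varepsilon_{it}.\tag{1.1}$$
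The fixed effects $\alpha_i$ and $\gamma_t$ are arbitrary. As $\alpha_i$ absorbs the level of $m_i$, we measure curves by
$$\|u\|^2=\int\Big(u(x)-\int u\Big)^2dx.$$
Let $\Delta_{ij}=\|m_i-m_j\|^2$, and let $0=\Delta_{i(1)}\le\dots\le\Delta_{i(n)}$ be the ordered distances from individual $i$. Vogt and Linton (2015) recover classes from the jumps of this sequence. We allow the sequence to have any shape.

Suppose that the curves have smoothness $s$, and write $\varphi(x)=x^{-2s/(2s+p)}$. An oracle who knows which $N$ individuals are nearest to $i$ can estimate $m_i$ with risk of order $\Delta_{i(N)}+\varphi(NT)$. Under the conditions of Section 3, which include $s>p/2$ and independent periods, we construct an estimator with
$$\mathbb E\|\widehat m_i-m_i\|^2\le C\min_{1\le N\le n}\Big\{\Delta_{i(N)}+\varphi(NT)+\frac{\log(en/N)}T\Big\}\quad\text{for every }i.\tag{1.2}$$
Its risk is also at most $C\varphi(T)$, and we prove a matching lower bound for $N\le n/2$. No relation between $n$ and $T$ is needed. The neighbours may be a vanishing fraction of the panel, and the remaining curves may be any functions in the smoothness class.

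The last term of (1.2) is smaller than pairwise comparisons would suggest. From two time series, one can reliably detect that their curves differ only if $\Delta_{ij}$ is of order at least $T^{-4s/(4s+p)}$ (Ingster and Suslina, 2003). Take $s=2$ and $p=1$, as in Vogt and Linton (2015). An individual's own data give risk $T^{-4/5}$, and pairwise comparisons resolve squared distances down to $T^{-8/9}$. By (1.2), any individual who shares its curve with $T^{1/4}$ unknown others has risk $O(\log n/T)$.

The closest results that we know are those of Marienwald et al. (2021) and Blanchard et al. (2024). They estimate many mean vectors in $\mathbb R^d$ without structural assumptions and compare the risk of each with that of an oracle who knows its neighbours. For isotropic noise, their guarantees resolve squared distances of order $\sqrt d/T$, up to logarithms. For curves this corresponds to the testing rate above. In (1.2), the dimension has disappeared from the cost of finding the neighbours.

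Several other approaches are related. Chen et al. (2019) weight the individuals of a panel by estimated similarity. Bonhomme et al. (2022) use groups to approximate continuous heterogeneity and control errors on average over the panel, which says little about a small minority. Duan and Wang (2023) require most tasks to follow a common structure. List-decodable estimation allows an arbitrary majority (Charikar et al., 2017; Diakonikolas et al., 2018; Das et al., 2023), but powers of $n/N$ then enter the error or the required sample size. From this last literature we borrow the idea of building a list of candidates and letting each individual choose from it.

Our construction draws on sequential prediction. Experts that make predictions for only some observations were studied by Freund et al. (1997). Koolen et al. (2012) index such experts by subsets of tasks, and Tosh and Hsu (2022) derive risk bounds for subgroups from them. Without fixed effects and with bounded responses, these algorithms could serve for our first step. In (1.1), however, removing $\gamma_t$ mixes each curve with the curve of another individual, whose regressor may be correlated with its own. We therefore replace experts by convex hypotheses that leave the other curves free, and we prove that the free parameters cost nothing. This uses the projection idea of Blackwell (1956), the influence function of Catoni (2012) and averaging over steps as in Yang and Barron (1999).

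Section 2 defines the estimator, and Section 3 gives the upper and lower bounds. Section 4 derives exact constants in a Gaussian trend model. Section 5 treats serial dependence, the combination with class-based estimators, and computation.

## 2 Estimation

Let $\mathcal H$ be the Hölder ball of order $s$ and radius $B$ on $[0,1]^p$. Its members have partial derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by $B$. Those of the highest order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B$. The set $\mathcal H$ is convex, and it is compact in the supremum norm.

The estimator uses $s$, $B$ and a bound $\sigma^2$ on the error variances. All minimizations below are over compact sets, and minimizers are chosen measurably.

### 2.1 Removal of the fixed effects

Arrange the individuals on a circle, so that $n+1$ means $1$, and call $(j,j+1)$ the $j$-th *edge*. Colour the edges with three colours so that edges of the same colour share no individual.

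Let $\tau=\lfloor T/24\rfloor$. If $\tau=0$, we estimate all curves by zero. Otherwise, take two disjoint sets of $12\tau$ periods, called the first and the second sample. Split each sample into $6\tau$ pairs of periods and assign $2\tau$ pairs to each colour.

A *cell* $c=(j,t,t')$ consists of an edge and a pair of periods of the same colour. Define
$$Z_c=Y_{jt}-Y_{j+1,t}-Y_{jt'}+Y_{j+1,t'},$$
$$\zeta_c(u,v)=u(X_{jt})-v(X_{j+1,t})-u(X_{jt'})+v(X_{j+1,t'}).$$
Then $Z_c$ equals $\theta_c(m):=\zeta_c(m_j,m_{j+1})$ plus a signed sum of four errors. Each edge has $2\tau$ cells in each sample, and no observation enters two cells.

### 2.2 An algorithm for convex hypotheses

Let $M$ be even. Suppose that $Z\in\mathbb R^M$ has independent coordinates with variances at most $\sigma_0^2$, and that its mean $\theta$ lies in a compact convex set $\mathcal C\subseteq[-b,b]^M$. We are given finitely many nonempty compact convex sets $A_e\subseteq\mathcal C$, called *hypotheses*, and weights $\pi_e>0$ with $\sum_e\pi_e\le1$. Many hypotheses may be true at once. Put
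$$V=\sigma_0^2+4b^2,\qquad\eta=\frac1{6V},\qquad\psi(z)=1+z+\frac{z^2}2>0.$$

The algorithm reads half of the coordinates in random order. Let $R_k$ be the set of coordinates that are unread before step $k$. Write $\langle x,y\rangle_k=|R_k|^{-1}\sum_{c\in R_k}x(c)y(c)$, with seminorm $\|\cdot\|_k$. Start from $w_e=\pi_e$ and perform the following for $k=1,\dots,M/2$.

**(AL1)** Choose points $a_e\in A_e$ that jointly minimize $\sum_ew_e\|a_e-\bar a\|_k^2$, where $\bar a=\sum_ew_ea_e/\sum_ew_e$. Set $d_e=a_e-\bar a$.

**(AL2)** Draw $c$ uniformly from $R_k$, read $Z_c$, and set $z_e=\eta\,d_e(c)\{Z_c-\bar a(c)\}$.

**(AL3)** Replace each $w_e$ by $w_e\,\psi(z_e)\exp(-\eta\|d_e\|_k^2/6)$.

The output $\widehat\theta\in\mathcal C$ is the average of the $M/2$ points $\bar a$. We denote the set of coordinates that were never read by $R$. It is a uniformly distributed half of the coordinates and is independent of $Z$.

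The idea is that each hypothesis bets that $\theta$ lies on its side of the current compromise $\bar a$. The bets cancel, so the total weight does not grow in expectation. A true hypothesis far from $\bar a$ gains weight exponentially fast, no matter which of its points equals $\theta$. Hence $\bar a$ cannot remain far from any true hypothesis for long.

### 2.3 Estimation of the functions $m_i$

For $1\le N\le n$, let $\mathcal G_N\subset\mathcal H$ be a minimal net of radius $\varphi(NT)^{1/2}$ in the supremum norm. A net of radius $\delta\le1$ needs at most $\exp(C\delta^{-p/s})$ points (van der Vaart and Wellner, 1996, Theorem 2.7.1), so
$$\log|\mathcal G_N|\le CNT\varphi(NT).\tag{2.1}$$
We apply the algorithm twice, with $b=4B$ and $\sigma_0^2=4\sigma^2$.

**Step 1.** Use the $2n\tau$ cells of the first sample and $\mathcal C=\{\theta(m'):m'\in\mathcal H^n\}$. For each $N$, each set $S$ of $N$ individuals and each $g\in\mathcal G_N$, include the hypothesis
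$$A_{S,g}=\{\theta(m'):m'\in\mathcal H^n,\ m'_j=g\text{ for all }j\in S\}$$
with weight
$$\pi_{S,g}=\Big\{N(N+1)\binom nN|\mathcal G_N|\Big\}^{-1}.$$
Choose $\widetilde m\in\mathcal H^n$ with $\theta(\widetilde m)=\widehat\theta$.

**Step 2.** For each $i$, use the $2\tau$ cells of edge $i$ in the second sample and $\mathcal C=\{\zeta(u,v):u,v\in\mathcal H\}$. The hypotheses are
$$A_g=\{\zeta(g,v):v\in\mathcal H\}.$$
Here $g$ runs through $\widetilde m_1,\dots,\widetilde m_n$, each with weight $1/(2n)$, and through $\mathcal G_1$, each element with weight $1/(2|\mathcal G_1|)$. Write the output as $\zeta(\widehat m_i,\widehat v)$ with $\widehat m_i,\widehat v\in\mathcal H$. The function $\widehat m_i$ is our estimator.

Step 1 is accurate on average within every set of similar individuals. Step 2 turns this into a guarantee for each individual.

## 3 Risk Bounds

### 3.1 Assumptions

Write $X_t=(X_{1t},\dots,X_{nt})$ and $\varepsilon_t=(\varepsilon_{1t},\dots,\varepsilon_{nt})$.

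**(C1)** All functions $m_i$ belong to $\mathcal H$, and $s>p/2$.

**(C2)** Given $X_t$, the errors $\varepsilon_{1t},\dots,\varepsilon_{nt}$ are independent, with mean zero and variances at most $\sigma^2$.

**(C3)** For some $\kappa\in(0,1]$, each $X_{it}$ has a density with values in $[\kappa,1/\kappa]$. For $i\ne j$, the correlation of a bounded function of $X_{it}$ with a bounded function of $X_{jt}$ is at most $1-\kappa$.

**(C4)** The vectors $(X_t,\varepsilon_t)$, $1\le t\le T$, are independent.

The distributions are unknown and may vary with $i$ and $t$. Condition (C4) is relaxed in Section 5.1.

Condition (C3) allows a common shock to drive all regressors, whereas Vogt and Linton (2015) take the regressors to be independent across individuals. The difference matters for the time effects. Under independence, Bessel's inequality gives $\sum_i\operatorname{corr}(\gamma_t,u_i(X_{it}))^2\le1$ for any bounded functions $u_i$, so that only a few regressors can be noticeably correlated with $\gamma_t$. Some restriction is needed, since the curves are not identified if all individuals have the same regressor.

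From now on, $C$ denotes a positive constant that depends only on $s,p,B,\sigma,\kappa$ and may change from line to line. Expectations include the randomization of the algorithm.

### 3.2 Main results

We begin with the algorithm of Section 2.2. Let $\operatorname{dist}$ be Euclidean distance in $\mathbb R^M$, and let $\operatorname{dist}_R$ be Euclidean distance computed from the coordinates in $R$. Neither is normalized.

**Theorem 3.1.** *Consider the setting of Section 2.2.*

*(a) For every $\theta\in\mathcal C$, the output of (AL1)–(AL3) satisfies*
$$\mathbb E\sum_e\pi_e\exp\Big\{\frac{\operatorname{dist}_R^2(\widehat\theta,A_e)-4\operatorname{dist}^2(\theta,A_e)}{96V}\Big\}\le1.\tag{3.1}$$

*(b) If $Z\sim N(\theta,\sigma_0^2I)$ with known $\sigma_0>0$, there is an estimator $\check\theta$ such that*
$$\mathbb E\operatorname{dist}^2(\check\theta,A_e)\le2\sigma_0^2\log(1/\pi_e)\quad\text{for all }e\text{ and all }\theta\in A_e.$$

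A model selection bound controls the distance to $\theta$ and pays for the dimension of the selected model. Theorem 3.1 controls the distance to all true hypotheses simultaneously, and no dimension appears.

If $E$ is a set of hypotheses with a common weight $\pi$, then (3.1) and Jensen's inequality give
$$\frac1{|E|}\sum_{e\in E}\mathbb E\operatorname{dist}_R^2(\widehat\theta,A_e)\le\frac4{|E|}\sum_{e\in E}\operatorname{dist}^2(\theta,A_e)+96V\log\frac1{\pi|E|}.\tag{3.2}$$

The next theorem is our main result. Let $\overline\Delta_i(N)=N^{-1}\sum_{k\le N}\Delta_{i(k)}$, which is at most $\Delta_{i(N)}$.

**Theorem 3.2.** *Under (C1)–(C4), for all $n\ge2$, $T\ge1$ and $1\le i\le n$,*
$$\mathbb E\|\widehat m_i-m_i\|^2\le C\min\Big\{\varphi(T),\ \min_{1\le N\le n}\Big[\overline\Delta_i(N)+\varphi(NT)+\frac{\log(en/N)}T\Big]\Big\}.$$

Suppose in particular that the panel does consist of classes with sizes $n_1,\dots,n_K$. Every member of class $k$ then has risk at most
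$$C\Big\{\varphi(n_kT)+\frac{\log(en/n_k)}T\Big\}.$$
This holds for any number of classes, any sizes and any distances between the classes, none of which need be known.

For the lower bound, let $\mathcal M(N,r)=\{m\in\mathcal H^n:\Delta_{1(N)}\le r^2\}$.

**Theorem 3.3.** *Let the regressors be i.i.d. uniform, let the errors be i.i.d. $N(0,\sigma^2)$ and independent of them, and let $\alpha_i=\gamma_t=0$. For $1\le N\le n/2$ and $r\ge0$, every estimator $\check m$ satisfies*
$$\sup_{m\in\mathcal M(N,r)}\mathbb E\|\check m-m_1\|^2\ge\frac1C\min\Big\{\varphi(T),\ r^2+\varphi(NT)+\frac{\log(en/N)}T\Big\}.$$

Thus $\widehat m_1$ is minimax up to constants over all these sets at once. The proof shows that the terms $r^2$ and $\varphi(NT)$ remain if the neighbours are named. The term $\log(en/N)/T$ remains if the curves of all other individuals are known exactly. Risks of smaller order than $1/T$ therefore require further assumptions, such as separation.

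## 4 The Exact Cost of an Unknown Class

Vogt and Linton (2015, Section 7.1) also consider classes of time trends. In the Gaussian version of that model, the cost of not knowing one's class can be computed with its constant. Let $p=1$, $m_i\in\mathcal H$ and
$$Y_{it}=m_i(t/T)+\alpha_i+\varepsilon_{it},\qquad\varepsilon_{it}\text{ i.i.d. }N(0,\sigma^2),\tag{4.1}$$
with known $\sigma$. The loss of an estimator $\check m$ is the variance of $\check m-m_1$ under the uniform distribution on $\{1/T,\dots,1\}$.

Let $\mathcal R_{n,N}$ be the minimax risk over all panels in which at least $N$ of the $n$ curves equal $m_1$. Then $\mathcal R_{N,N}$ is the minimax risk of an oracle who is handed the class.

**Theorem 4.1.** *In model (4.1), for all $1\le N\le n$ and all $T$,*
$$\sqrt{\mathcal R_{N,N}}\le\sqrt{\mathcal R_{n,N}}\le\sqrt{\mathcal R_{N,N}}+\sqrt{\frac{2\sigma^2\log(en/N)}T}.\tag{4.2}$$
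*In particular, $\mathcal R_{n,N}/\mathcal R_{N,N}\to1$ if $\log(en/N)/T=o(\mathcal R_{N,N})$. If instead $n/N\to\infty$ and $\varphi(NT)\ll\log(n/N)/T\ll\varphi(T)$, then*
$$\mathcal R_{n,N}=(2+o(1))\,\frac{\sigma^2\log(n/N)}T.\tag{4.3}$$

In the first regime, ignorance of the class does not even change the efficiency constant. In the second, the leading term of the risk no longer depends on the smoothness of the curves.

## 5 Extensions

### 5.1 Serial dependence

Let $W_t=(X_t,\varepsilon_t)$. Define $\beta(\ell)$ as the maximum over $t$ of the total variation distance between the joint law of $(W_1,\dots,W_t)$ and $(W_{t+\ell},\dots,W_T)$ and the product of their laws.

**Corollary 5.1.** *Assume (C1)–(C3), and apply the estimator to the periods $\ell,2\ell,\dots$, where $1\le\ell\le T$. Then Theorem 3.2 holds with $\lfloor T/\ell\rfloor$ in place of $T$ and an additional term $4B^2T\beta(\ell)$.*

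*Proof.* By induction, the law of $(W_\ell,W_{2\ell},\dots)$ is within $T\beta(\ell)$ of the product of its marginals. The product law satisfies (C2)–(C4). The estimator does not depend on the fixed effects, and its loss is at most $4B^2$. □

Suppose that $\beta(\ell)\le nK_0\rho_0^\ell$ for constants $K_0$ and $\rho_0<1$. This holds, for example, for independent individuals that are uniformly geometrically $\beta$-mixing. We may then take $\ell$ of order $\log(nT)$. We do not know whether the resulting logarithmic factor can be removed.

### 5.2 Combination with class-based estimators

When classes are large and well separated, a class average $\check m_i$ can have squared error below $1/T$. This gain need not be given up. Let $\lambda=\log^2(nT)/T$. Report $\check m_i$ if $\|\check m_i-\widehat m_i\|^2\le\lambda$, and report $\widehat m_i$ otherwise.

By the triangle inequality, this rule always satisfies Theorem 3.2 with an additional term $2\lambda$. Now suppose that the class of $i$ has at least $T^{p/(2s)}$ members and that $\|\check m_i-m_i\|^2=o_p(\lambda)$ as $T\to\infty$. Theorem 3.2 gives $\|\widehat m_i-m_i\|^2=o_p(\lambda)$ as well. The rule then equals $\check m_i$ with probability tending to one, and it inherits any limit distribution of $\check m_i$.

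### 5.3 Computation

Step 1 involves exponentially many hypotheses. The following result indicates that a high computational cost is inherent in the problem.

The bipartite planted clique conjecture (see Brennan and Bresler, 2020) concerns an $n_1\times n_2$ matrix of fair bits, with $n_1$ and $n_2$ polynomially related. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is filled with ones. The conjecture states that no randomized polynomial-time test has vanishing error probabilities if $k_1=o(\sqrt{n_1})$ and $k_2=o(\sqrt{n_2})$.

We require of a polynomial-time estimator that its inner products with the bump functions of Appendix A can be computed in polynomial time. Rounding of real numbers is ignored.

**Theorem 5.2.** *Let $s>p/2$, $N=\lceil T^{p/(2s)}\rceil$, $n=N^3$ and $0<\rho<p/(4s+2p)$. If the conjecture holds, no polynomial-time estimator of $m_1$ has risk $O(T^{-1+\rho})$ uniformly over $\mathcal M(N,0)$ and all distributions satisfying (C2)–(C4).*

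In the same situation, Theorem 3.2 gives risk $O(\log T/T)$.

## Appendix A

This appendix contains the proofs of the theorems. Two auxiliary lemmas are deferred to Appendix B. Euclidean norms are written $|\cdot|$, and $|\cdot|_R$ uses only the coordinates in $R$.

### Proof of Theorem 3.1

(a) Fix a step $k$. Let $\mathbb E_k$ denote expectation given the earlier steps, and let $w_e'$ be the updated weights. Put
$$\mu_e=\mathbb E_kz_e=\eta\langle d_e,\theta-\bar a\rangle_k,\qquad q_e=\eta\|d_e\|_k^2/12.$$
For an unread coordinate $c$, the second moment of $Z_c-\bar a(c)$ is at most $V$. Hence
$$\mathbb E_kz_e^2/2\le\eta^2V\|d_e\|_k^2/2=q_e.$$
Moreover, $|\mu_e|\le4b^2\eta\le1/6$.

We first bound the total weight. Since $1+\mu_e\ge1/2$,
$$\mathbb E_kw_e'\le w_e(1+\mu_e+q_e)\exp(-2q_e)\le w_e(1+\mu_e).$$
As $\sum_ew_ed_e=0$, we have $\sum_ew_e\mu_e=0$. The final weights $w_e^*$ thus satisfy
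$$\mathbb E\sum_ew_e^*\le1.\tag{A.1}$$

We next follow a single weight. The weighted mean $\bar a$ minimizes $\sum_ew_e\|a_e-x\|_k^2$ over $x$. So (AL1) minimizes this sum jointly in $x$ and the points $a_e$, and each $a_e$ is a point of $A_e$ nearest to $\bar a$ in $\|\cdot\|_k$. By convexity, $\langle d_e,a-a_e\rangle_k\ge0$ for all $a\in A_e$. Taking for $a$ the Euclidean projection $\theta_e$ of $\theta$ on $A_e$, we obtain
$$\langle d_e,\theta-\bar a\rangle_k\ge\|d_e\|_k^2+\langle d_e,\theta-\theta_e\rangle_k\ge\tfrac12\|d_e\|_k^2-\tfrac12\|\theta-\theta_e\|_k^2.$$
Because $\psi(z)\psi(-z)=1+z^4/4\ge1$, it follows that
$$\mathbb E_k\frac{w_e}{w_e'}\le\exp(2q_e)(1-\mu_e+q_e)\le\exp(3q_e-\mu_e)\le\exp\Big(-\frac\eta4\|d_e\|_k^2+\frac\eta2\|\theta-\theta_e\|_k^2\Big).$$
The right-hand side is known before the draw in step $k$. Writing $d_{e,k}$ for the value of $d_e$ in that step and iterating, we find $\mathbb EU_e\le1$ for
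$$U_e=\frac{\pi_e}{w_e^*}\exp\Big(\frac\eta4\sum_k\|d_{e,k}\|_k^2-\frac\eta2\sum_k\|\theta-\theta_e\|_k^2\Big).$$

Let $\bar d_e$ be the average of the $d_{e,k}$ over $k$. Then $\widehat\theta+\bar d_e\in A_e$ by convexity. Since $R\subseteq R_k$ and $M/2\le|R_k|\le M$,
$$\sum_k\|d_{e,k}\|_k^2\ge\frac1M\sum_k|d_{e,k}|_R^2\ge\frac12|\bar d_e|_R^2\ge\frac12\operatorname{dist}_R^2(\widehat\theta,A_e)$$
and $\sum_k\|\theta-\theta_e\|_k^2\le\operatorname{dist}^2(\theta,A_e)$.

Denote the exponent in (3.1) by $G_e$. We have shown that $U_e\ge(\pi_e/w_e^*)\exp(2G_e)$, and therefore
$$\pi_e\exp(G_e)\le(w_e^*\pi_eU_e)^{1/2}\le\tfrac12(w_e^*+\pi_eU_e).$$
Summing over $e$ and using (A.1) and $\mathbb EU_e\le1$ gives (3.1).

(b) Consider the decision problem with parameters $(e,\theta)$, $\theta\in A_e$, and loss
$$\operatorname{dist}^2(\check\theta,A_e)-2\sigma_0^2\log(1/\pi_e).$$
The $\mathcal C$-valued rules form a convex and weakly compact subset of $L_2$ of a Gaussian measure. Each risk is convex and norm-continuous on this set, hence weakly lower semicontinuous. By the minimax theorem (Fan, 1953), a minimax rule exists, and its maximal risk is the supremum of the Bayes risks over finitely supported priors.

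Fix such a prior and use the notation of Lemma B.2, with $\sigma_0$ for $\sigma$. By convexity, $Q_\nu\in A_e$. The lemma provides a $\nu\in[0,1]$ with
$$\mathbb E\operatorname{dist}^2(P_\nu,A_e)\le\mathbb E|P_\nu-Q_\nu|^2\le2\sigma_0^2\operatorname{Ent}(e)\le2\sigma_0^2\,\mathbb E\log(1/\pi_e).$$
The last step is Gibbs' inequality. We may identify $Z$ with $Y(1)$, and by Jensen's inequality the rule $\mathbb E[P_\nu\mid Y(1)]$ does at least as well as $P_\nu$. So every Bayes risk is at most zero. □

### Proof of Theorem 3.2

We may assume $\tau\ge1$, so that $T\le48\tau$. By (C2) and (C4), given all regressors, the variables $Z_c$ are independent with means $\theta_c(m)$ and variances at most $4\sigma^2$. Theorem 3.1(a) therefore applies conditionally. In Step 2, we also condition on everything used in Step 1.

*Passing from cells to curves.* In either step, let $R^j$ be the set of unread cells of an edge $j$ that is used. In Step 2, $|R^j|=\tau$. In Step 1, $|R^j|$ is hypergeometric with mean $\tau$ and variance at most $\tau/2$, so that $\mathbb P(|R^j|<\tau/2)\le2/\tau$.

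The set $R^j$ is independent of the regressors. By Lemma B.1, with probability at least $1-C/T$,
$$\|u\|^2\le\frac CT\Big(1+\sum_{c\in R^j}\zeta_c(u,v)^2\Big)\quad\text{for all }u,v\in2\mathcal H.$$
Since $\|u\|^2\le4B^2$ on $2\mathcal H$, any random elements $u,v$ of $2\mathcal H$ satisfy
$$\mathbb E\|u\|^2\le\frac CT\Big(1+\mathbb E\sum_{c\in R^j}\zeta_c(u,v)^2\Big).\tag{A.2}$$
In the other direction, the upper bound on the densities gives, for every fixed $u$,
$$\mathbb E\{u(X_{jt})-u(X_{jt'})\}^2\le C\|u\|^2.\tag{A.3}$$

*Analysis of Step 1.* Fix $i$ and $N$. Let $S$ consist of $N$ individuals nearest to $i$, and choose $g\in\mathcal G_N$ with $\|g-m_i\|^2\le\varphi(NT)$.

Replacing $m_j$ by $g$ for $j\in S$, and keeping the other curves, gives a point of $A_{S,g}$. Each individual enters $4\tau$ cells of the first sample. Hence (A.3) yields
$$\mathbb E\operatorname{dist}^2(\theta(m),A_{S,g})\le CT\sum_{j\in S}\|m_j-g\|^2\le CNT\{\overline\Delta_i(N)+\varphi(NT)\}.$$
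Put $\Gamma=\overline\Delta_i(N)+\varphi(NT)+\log(en/N)/T$. By (2.1) and $\binom nN\le(en/N)^N$, we have $\log(1/\pi_{S,g})\le CNT\Gamma$. Applying (3.2) to this single hypothesis gives
$$\mathbb E\operatorname{dist}_R^2(\theta(\widetilde m),A_{S,g})\le CNT\Gamma.$$

Let this distance be attained at $\theta(m')$, where $m'\in\mathcal H^n$ and $m_j'=g$ for $j\in S$. For each $j\in S$, apply (A.2) with $u=\widetilde m_j-g$ and $v=\widetilde m_{j+1}-m'_{j+1}$. The sets $R^j$ are disjoint, so summation gives
$$\sum_{j\in S}\mathbb E\|\widetilde m_j-g\|^2\le\frac CT(N+NT\Gamma)\le CN\Gamma.$$
By the choice of $g$,
$$\frac1N\sum_{j\in S}\mathbb E\|\widetilde m_j-m_i\|^2\le C\Gamma.\tag{A.4}$$

*Analysis of Step 2.* Now let $g$ be any of the candidates. It is independent of the second sample, and $\zeta(g,m_{i+1})\in A_g$. By (A.3),
$$\mathbb E\operatorname{dist}^2(\zeta(m_i,m_{i+1}),A_g)\le CT\,\mathbb E\|g-m_i\|^2.$$
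Applying (A.2) at the nearest point of $A_g$ gives
$$\mathbb E\|\widehat m_i-g\|^2\le\frac CT\{1+\mathbb E\operatorname{dist}_R^2(\widehat\theta,A_g)\}.$$
We combine these two bounds with (3.2) and the triangle inequality. For any fixed set $E$ of candidate indices with common weight $\pi$, and with $g_e$ denoting the candidates,
$$\mathbb E\|\widehat m_i-m_i\|^2\le\frac C{|E|}\sum_{e\in E}\mathbb E\|g_e-m_i\|^2+\frac CT\Big(1+\log\frac1{\pi|E|}\Big).$$

First take the candidates $\widetilde m_j$ with $j\in S$. Then $\pi|E|=N/(2n)$, and (A.4) bounds the right-hand side by $C\Gamma$. Next take the single element of $\mathcal G_1$ nearest to $m_i$. Then (2.1) bounds it by $C\varphi(T)$. As $N$ was arbitrary, the theorem follows. □

### Proof of Theorem 3.3

Given $D\ge1$, divide $[0,1]^p$ into $\lceil D^{1/p}\rceil^p$ equal cubes. Fix a nonzero smooth function with integral zero and compact support in $(0,1)^p$. Rescale it into $D$ of the cubes to obtain bumps $\chi_1,\dots,\chi_D$ with $\|\chi_l\|=1$. The functions
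$$g_\omega=a\sum_{l=1}^D\omega_l\chi_l,\qquad\omega\in\{0,1\}^D,$$
lie in $\mathcal H$ if $a^2\le D^{-1-2s/p}/C$.

Suppose that $N'$ individuals, including the first, have curve $g_\omega$, while the other curves do not depend on $\omega$. Two vectors $\omega$ that differ in one coordinate give laws with Kullback–Leibler divergence $N'Ta^2/(2\sigma^2)$. If this is at most $1/2$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the maximal risk from below by $Da^2/C$.

We use this in three ways. Let $\delta>0$ be a sufficiently small constant and put $D_0=\lceil T^{p/(2s+p)}\rceil$.

(i) Give $g_\omega$ to individuals $1,\dots,N$ and zero to the others. With $D=\lceil(NT)^{p/(2s+p)}\rceil$ and $a^2=\delta/(NT)$, the lower bound is $\varphi(NT)/C$.

(ii) Give $g_\omega$ to individual $1$ and zero to the others. With $D=D_0$ and $a^2=\min(\delta/T,r^2/D)$, the lower bound is $\min\{\varphi(T),r^2\}/C$.

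(iii) Take $D=\min\{D_0,\lfloor\log_2(n/N)\rfloor\}\ge1$ and $a^2=\delta/T$. Since $2^D(N-1)\le n-1$, we can assign each of the $2^D$ functions to $N-1$ of the individuals $2,\dots,n$. Give zero to the rest, keep this assignment fixed, and let $m_1=g_\omega$. Then $\Delta_{1(N)}=0$ for every $\omega$, and $N'=1$. The lower bound is $\min\{\varphi(T),\log(en/N)/T\}/C$.

All these panels belong to $\mathcal M(N,r)$. The largest of the three bounds proves the theorem. □

### Proof of Theorem 4.1

The time average of each series is independent of the centred series and has an unrestricted mean, so it can be discarded. We are left with independent vectors $y_j\sim N(\theta_j,\sigma^2I)$ in a space of dimension $T-1$. The means lie in a compact convex set $\Theta$ containing zero, and the loss is $|\check\theta_1-\theta_1|^2/T$.

**Proof of (4.2).** The first inequality follows by fixing the curves $N+1,\dots,n$ at zero.

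For the second, consider parameters $(S,\theta)$, where $|S|=N$ and $\theta\in\Theta^n$ is constant on $S$. Use the loss $\sum_{j\in S}|\check\theta_j-\theta_j|^2$. As in the proof of Theorem 3.1(b), the minimax risk is the supremum of the Bayes risks over finitely supported priors.

Fix such a prior and $\delta\in(0,1)$. Lemma B.2 with $e=S$ gives a $\nu\in[1-\delta,1]$ such that
$$\mathbb E|P_\nu-Q_\nu|^2\le2\sigma^2N\log(en/N)/\delta.$$
Conditioning on $(Y(\nu),S)$ shows that
$$\mathbb E\sum_{j\in S}|P_{\nu,j}-\theta_j|^2=\mathbb E\sum_{j\in S}|Q_{\nu,j}-\theta_j|^2+\mathbb E\sum_{j\in S}|P_{\nu,j}-Q_{\nu,j}|^2.$$

The vector $Y(\nu)/\sqrt\nu$ has mean $\sqrt\nu\,\theta\in\Theta^n$ and covariance $\sigma^2I$. Knowing $S$, one can apply the oracle's minimax rule to it and divide the result by $\sqrt\nu$. The posterior mean $Q_\nu$ does at least as well, so the first term on the right is at most $NT\mathcal R_{N,N}/\nu$.

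Using the rule $\mathbb E[P_\nu\mid Y(1)]$ and optimizing over $\delta$, we see that the Bayes risk is at most
$$NT\inf_{0<\delta<1}\Big\{\frac{\mathcal R_{N,N}}{1-\delta}+\frac{2\sigma^2\log(en/N)}{\delta T}\Big\}=NT\Big(\sqrt{\mathcal R_{N,N}}+\sqrt{\frac{2\sigma^2\log(en/N)}T}\Big)^2.$$
Hence one rule satisfies this bound for all $(S,\theta)$. Average it over all relabellings of the individuals. By convexity, the bound is preserved. The new rule is permutation equivariant, so all members of $S$ have the same risk. Dividing by $NT$ proves (4.2).

**Proof of (4.3).** Project the class average on piecewise polynomials of degree less than $s$ with $J$ equal pieces. This gives $\mathcal R_{N,N}\le C\{J^{-2s}+J/(NT)\}$, and hence $\mathcal R_{N,N}\le C\varphi(NT)$. The upper bound in (4.3) now follows from (4.2).

For the lower bound we use the independent blocks prior from sparse estimation (Johnstone, 2019). Fix $\delta\in(0,1)$ and an integer $q\ge2$, and put
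$$\lambda^2=(2-\delta)\log q,\qquad k=\Big\lfloor\frac{\log(n/N)}{\log q}\Big\rfloor,\qquad D=kq.$$
By assumption, $D=o(T^{1/(2s+1)})$.

Let $h=\lfloor T/D\rfloor$. On each interval $((l-1)h/T,\,lh/T)$, $l\le D$, place a rescaled copy of a fixed smooth bump that is antisymmetric about its midpoint. Its values on the grid sum to zero. Normalize their Euclidean norm to $\lambda\sigma$. Any sum of distinct bumps has Hölder norm $O(D^{s+1/2}T^{-1/2})=o(1)$ and thus eventually lies in $\mathcal H$.

Split the bumps into $k$ blocks of size $q$, and choose one bump from each block. This gives $q^k\le n/N$ curves. Assign each curve to $N-1$ of the other individuals, as in (iii) above, and draw $m_1$ uniformly from these curves. The problem then splits into $k$ independent problems. In each, after division by $\sigma$, one observes $\lambda\mathbf e_I+\xi$ with $\xi\sim N(0,I_q)$ and a uniformly chosen coordinate vector $\mathbf e_I$.

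If $w_l$ are the posterior probabilities, the Bayes risk for $\lambda\mathbf e_I$ is
$$\lambda^2\Big(1-\mathbb E\sum_lw_l^2\Big)=\lambda^2(1-\mathbb Ew_I).$$
Moreover, $w_I\le\exp\{\lambda(\lambda+\xi_I-\max_{l\ne I}\xi_l)\}$. Since $\max_{l\ne I}\xi_l/\sqrt{2\log q}\to1$ in probability, $\mathbb Ew_I\to0$ as $q\to\infty$. For fixed $q$ we have obtained
$$\liminf\frac{T\mathcal R_{n,N}}{\sigma^2\log(n/N)}\ge(2-\delta)(1-\mathbb Ew_I).$$
Letting $q\to\infty$ and then $\delta\to0$ completes the proof. □

### Proof of Theorem 5.2

We convert bits into observations by the method of Ma and Wu (2015). Choose $\delta>0$ with $\rho+2\delta<p/(4s+2p)$, and put
$$D=\lceil T^{p/(2s+p)}\rceil,\qquad k=\lfloor D^{1/2}T^{-\delta}\rfloor,\qquad a^2=T^{-1-\delta}.$$
Consider a $2n\times D$ bit matrix with a possible planted $3N\times k$ submatrix. The conjecture covers these sizes. Let $\chi_l$ be the bumps from the proof of Theorem 3.3.

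We turn the first $n$ rows into a panel with independent uniform regressors and responses $\pm\sigma$. For each $(i,l)$, consider the responses of $i$ whose regressors lie in the support of $\chi_l$. Given the regressors, let $F_0$ and $F_1$ be the product laws of these responses with means $0$ and $a\chi_l(X_{it})$, and put $\Lambda=dF_1/dF_0$.

With probability tending to one, $\sum_ta^2\chi_l(X_{it})^2\le CT^{-\delta}$ for all $(i,l)$, by binomial tail bounds. Since $\log\Lambda\le\sigma^{-2}\sum_ta\chi_l(X_{it})Y_{it}$, Hoeffding's inequality then gives
$$\epsilon:=\int(\Lambda-2)_+\,dF_0\le F_1(\Lambda>2)\le\exp(-T^\delta/C)$$
for large $T$.

Let $\Lambda'=\min(\Lambda,2)$. Generate the responses by rejection sampling from $F_0$, with acceptance probability $\Lambda'/2$ if bit $(i,l)$ is one and $1-\Lambda'/2$ otherwise. The resulting densities with respect to $F_0$ are $\Lambda'/(1-\epsilon)$ and $(2-\Lambda')/(1+\epsilon)$. So a planted bit yields $F_1$ and a fair bit yields $F_0$, up to total variation $O(\epsilon)$. Stopping after $T$ proposals adds an exponentially small error. All remaining responses receive fair signs.

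Suppose that a submatrix is planted, with column set $L$. Up to total variation $o(1)$, the panel follows (1.1), with curve $g=a\sum_{l\in L}\chi_l\in\mathcal H$ on the planted rows and zero elsewhere. With probability tending to one, at least $N$ planted rows are among the first $n$, and at least one is among the last $n$.

Now apply an estimator with risk $O(T^{-1+\rho})$, taking each $i\le n$ in turn as the target, and set $L_i=\{l:\int\check m_i\chi_l\ge a/2\}$. For the first planted row $i$,
$$|L_i\triangle L|\le4\|\check m_i-g\|^2/a^2=O_p(T^{\rho+\delta})=o_p(k).$$

Declare that a submatrix is planted if, for some $i$ with $|L_i|\ge k/2$, one of the last $n$ rows has ones in at least three quarters of the columns in $L_i$. Under the alternative, this happens with probability tending to one. Under the null hypothesis, the last $n$ rows are independent of the sets $L_i$, so Hoeffding's inequality bounds the probability by $n^2\exp(-k/16)\to0$. This contradicts the conjecture. □

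## Appendix B

The first lemma shows that an error in one curve cannot be hidden by an error in the curve of its partner.

**Lemma B.1.** *Assume (C3), (C4) and $s>p/2$. Let $I$ be a fixed set of $q\ge1$ cells of one edge. With probability at least $1-C/q$,*
$$\|u\|^2\le\frac Cq\Big(1+\sum_{c\in I}\zeta_c(u,v)^2\Big)\quad\text{for all }u,v\in2\mathcal H.$$

**Proof of Lemma B.1.** Divide $[0,1]^p$ into $J^p$ equal cubes, where $J=\lceil q^{1/(2s)}\rceil$. Let $\mathcal P$ be the space of functions with integral zero that are polynomials of degree less than $s$ on each cube. Then $\dim\mathcal P\le CJ^p$, and $\sup|u|^2\le CJ^p\|u\|^2$ for $u\in\mathcal P$. By Taylor's theorem, each element of $2\mathcal H$ is, up to an additive constant, within $Cq^{-1/2}$ of an element of $\mathcal P$ in the supremum norm.

Equip $\mathcal P^2$ with the squared norm $\|u\|^2+\|v\|^2$. The quadratic forms $\zeta_c^2$, $c\in I$, are independent, and their largest eigenvalues are at most $CJ^p$. By (C3),
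$$\operatorname{Var}\{u(X_{jt})-v(X_{j+1,t})\}\ge\kappa\{\operatorname{Var}u(X_{jt})+\operatorname{Var}v(X_{j+1,t})\}\ge\kappa^2(\|u\|^2+\|v\|^2).$$
The two periods of a cell are independent, so $\mathbb E\zeta_c(u,v)^2\ge2\kappa^2(\|u\|^2+\|v\|^2)$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $K$, and suppose that its expectation is at least $\mu I$. Then the sum is at least $\mu I/2$ with probability at least $1-d\exp\{-\mu/(8K)\}$. It follows that
$$\sum_{c\in I}\zeta_c(u,v)^2\ge\kappa^2q(\|u\|^2+\|v\|^2)\quad\text{on }\mathcal P^2,$$
except with probability $CJ^p\exp\{-q/(CJ^p)\}$. This probability is at most $C/q$, because $J^p\le Cq^{p/(2s)}$ and $p<2s$.

Finally, let $u,v\in2\mathcal H$ have approximations $u_0,v_0\in\mathcal P$. Additive constants affect neither $\zeta_c$ nor $\|\cdot\|$. On the above event,
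$$q\|u\|^2\le2q\|u_0\|^2+C\le C\sum_{c\in I}\zeta_c(u_0,v_0)^2+C\le C\sum_{c\in I}\zeta_c(u,v)^2+C.\qquad\square$$

The second lemma bounds the effect of side information on a posterior mean. Related entropy arguments appear in El Alaoui and Montanari (2022).

**Lemma B.2.** *Let $(e,\theta)$ take finitely many values, with $\theta$ in a Euclidean space. Let $Y(\nu)=\nu\theta+\sigma\mathsf B(\nu)$, where $\mathsf B$ is an independent standard Brownian motion. Put $P_\nu=\mathbb E[\theta\mid Y(\nu)]$ and $Q_\nu=\mathbb E[\theta\mid Y(\nu),e]$. Then*
$$\int_0^1\mathbb E|P_\nu-Q_\nu|^2\,d\nu\le2\sigma^2\operatorname{Ent}(e),$$
*where $\operatorname{Ent}$ denotes Shannon entropy.*

**Proof of Lemma B.2.** By Guo et al. (2005), the mutual information satisfies
$$2\sigma^2I(\theta;Y(1))=\int_0^1\mathbb E|\theta-P_\nu|^2\,d\nu.$$
The same identity holds conditionally on $e$, with $Q_\nu$ in place of $P_\nu$. Subtract the two identities. By orthogonality, the difference of the integrands is $\mathbb E|P_\nu-Q_\nu|^2$. Since $e$ and $Y(1)$ are independent given $\theta$,
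$$I(\theta;Y(1))-I(\theta;Y(1)\mid e)=I(e;Y(1))\le\operatorname{Ent}(e).\qquad\square$$
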